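# Design Adaptive Function Estimation: Asymptotic Normality for Every Design Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local linear M-estimators are known to be conditionally asymptotically normal where the covariate has a positive continuous density. We remove all assumptions on the covariate distribution, in any fixed dimension and for any polynomial degree. We assume a convex loss whose derivative has bounded increments, a kernel positive near the origin, a smooth target, and a continuity condition on the error law. The bandwidth must let the local sample size grow without letting the bias dominate.

For some singular designs the usual estimator is then not asymptotically normal. It becomes so for every design once some observations, selected from the covariates alone, are deleted. Under the classical conditions nothing is deleted, with probability tending to one. Convergence holds in measure over the point of estimation. It holds at almost every point if the bandwidth and local sample size obey polynomial bounds, and either the kernel is bounded away from zero on its support or the continuity condition has a Hölder rate.

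*Key words and phrases.* Local polynomial; Singular design; Conditional quantile; Robust estimator; Leverage.

## 1 Introduction

Local polynomial fitting gives one method for estimating conditional means, percentiles and robust centers. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from $(X,Y)\in\mathbb R^q\times\mathbb R$, and let $\ell$ be a convex loss with right derivative $\psi$. The target $m(x)$ minimizes the conditional expected loss, and solves
$$E\{\psi(Y-m(x))\mid X=x\}=0. \tag{1.1}$$

For $q=1$ and a smooth loss, Fan, Hu and Truong (1991, Theorem 1) proved that the local linear estimator of $m(x)$ is asymptotically normal given the covariates. They called it design adaptive, since its leading bias does not involve the design density. Their theorem nevertheless requires that density to exist and to be continuous and positive at $x$. This excludes atoms, fractal distributions, and covariates concentrated near lower dimensional sets.

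We ask whether any assumption on the law $\mu$ of $X$ is needed. Under the conditions on loss, kernel, errors and bandwidth given in Section 3, the answer has three parts.

- At $\mu$-typical points, the usual estimator has the usual rate of convergence for every $\mu$.
- It is not asymptotically normal for every $\mu$, even for the local linear least squares fit on the line.
- A simple pruning of the design makes it asymptotically normal at $\mu$-typical points for every $\mu$.

The main step is a limit theorem for one fitted value that does not require the leverages to be small.

## 2 Design Adaptive Smoothers

Let $\mathcal P$ be the space of polynomials on $\mathbb R^q$ of degree at most $p$, and put $d=\dim\mathcal P$. Write $B(x,h)$ for the closed ball, and set
$$w_i=K\Big(\frac{X_i-x}{h}\Big),\qquad N=N(h)=\#\{i:X_i\in B(x,h)\},\qquad S_0=\{i:w_i>0\}.$$
For $S\subset S_0$, define $m_S(x)=\hat P(x)$, where $\hat P$ is any measurably chosen minimizer over $\mathcal P$ of
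$$\sum_{i\in S}w_i\,\ell\big(Y_i-P(X_i)\big). \tag{2.1}$$
The usual estimator is $\tilde m(x)=m_{S_0}(x)$.

The design enters through
$$\Lambda=\Lambda(S)=\sup\Big\{P(x)^2:\ P\in\mathcal P,\ \sum_{i\in S}w_iP(X_i)^2\le1\Big\}.$$
If $\Lambda<\infty$, then $P(x)$ is determined by the values $P(X_i)$, $i\in S$, even when the coefficients of $P$ are not. There is then a unique vector of the form $\pi_i=P_*(X_i)$, $P_*\in\mathcal P$, such that
$$\sum_{i\in S}w_i\pi_iP(X_i)=P(x)\quad\text{for all }P\in\mathcal P. \tag{2.2}$$
It satisfies $\sum w_i\pi_i^2=P_*(x)=\Lambda$. The numbers $l_i=w_i\pi_i$ are the weights of the local least squares fit. They sum to one. The kernels below take values in $[0,1]$ and vanish outside $B(0,1)$, so
$$1/N\le\sum l_i^2\le\Lambda. \tag{2.3}$$
Put
$$\rho=\rho(S)=\max_{i\in S}\pi_i^2/\Lambda .$$

**Pruning.** Start with $S=S_0$. While $\Lambda(S)<\infty$ and $\rho(S)>N^{-1/2}$, delete the first index that maximizes $\pi_i^2$ and recompute. The *pruned estimator* $\hat m(x)$ is $m_S(x)$ for the final set $S$.

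The rule uses neither the responses nor the loss. Whenever $\Lambda=\infty$, we set the estimator to zero and $\sum l_i^2=\infty$.

## 3 Asymptotic Properties

Let $\varepsilon=Y-m(X)$. Write $E_u$ for expectation given $X=u$, where $u$ ranges over the support of $\mu$.

**Conditions**

1. $0\le K\le1$, $K=0$ outside $B(0,1)$, and $K\ge c_0$ on $B(0,r_0)$ for some $c_0,r_0>0$.

2. $\ell$ is convex and $\sup_y\{\psi(y+1)-\psi(y)\}<\infty$.

3. For $u$ near $x$, the conditional laws of $\varepsilon$ are tight and $\psi(\varepsilon)^2$ is uniformly integrable. As $u\to x$, $E_u\psi(\varepsilon)^2\to\sigma^2(x)>0$. For some $\gamma=\gamma(x)>0$,
$$\omega(r)=\sup_{|u-x|\le r,\ 0<|a|\le r}\big|a^{-1}E_u\psi(\varepsilon-a)+\gamma\big|\to0\quad\text{as }r\to0 .$$

4. There is $T\in\mathcal P$ with $|m(u)-T(u)|\le C|u-x|^s$ for $u$ near $x$. Here $s>0$ is fixed.

None of these restricts $\mu$. The constants in Conditions 3 and 4 may depend on $x$. Define
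$$\beta_n(x)=\sum l_im(X_i)-m(x),\qquad \tau^2(x)=\sigma^2(x)/\gamma^2(x),$$
$$\Gamma_n(x)=\sup_z\Big|P\Big(\frac{m_S(x)-m(x)-\beta_n(x)}{\tau(x)(\sum l_i^2)^{1/2}}\le z\ \Big|\ X_1,\dots,X_n\Big)-\Phi(z)\Big|,$$
with $\Gamma_n=1$ if $\Lambda=\infty$. By (2.2) and the Cauchy–Schwarz inequality, for small $h$,
$$|\beta_n(x)|\le Ch^s\Big(N\sum l_i^2\Big)^{1/2}. \tag{3.1}$$

**Theorem 1.** *Let $\mu$ be any probability distribution on $\mathbb R^q$. Suppose Conditions 1 and 2 hold, and let $G$ be a Borel subset of the support of $\mu$ on which Conditions 3 and 4 hold. Consider the pruned estimator.*

*(a) Let $h=h_n$ be nonrandom and free of $x$, and put $\nu_n(x)=n\mu(B(x,h_n))$. Suppose $\nu_n(x)\to\infty$ and $\nu_n(x)h_n^{2s}=O(1)$ for $\mu$-almost every $x\in G$. Then*
$$\int_GE\,\Gamma_n(x)\,\mu(dx)\to0,\qquad \lim_{M\to\infty}\limsup_n\int_GP\Big(N\sum l_i^2>M\Big)\mu(dx)=0 .$$

*(b) Suppose that either $K$ is bounded away from zero on $\{K>0\}$, or at each $x\in G$ we have $\omega(r)=O(r^c)$ for some $c>0$. Then for $\mu$-almost every $x\in G$ the following holds with probability one. Take any bandwidths, possibly depending on $x$ and $X_1,\dots,X_n$, such that for some $c,C>0$ and all large $n$,*
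$$h\ge n^{-C},\qquad N\ge n^{c},\qquad Nh^{2s}\le C. \tag{3.2}$$
*Then $\Gamma_n(x)\to0$ and $N\sum l_i^2=O(\log^2n)$.*

In part (a) the variance has order $1/N$ and, by (3.1), the bias is of order at most $h^s$, as for a regular design.

The differentiation theorem for Radon measures (Mattila, 1995, Theorem 2.12) gives
$$\liminf_{h\to0}h^{-q}\mu(B(x,h))>0\quad\text{for }\mu\text{-almost every }x. \tag{3.3}$$
Thus for $q=p=1$ and $s=2$, part (a) applies to every $\mu$ when $nh\to\infty$ and $nh^4=O(1)$. Section 6 gives a bandwidth that satisfies (3.2) for every $\mu$, $q$ and $s$.

Theorem 1 rests on the following result, which applies to pruned and unpruned fits alike.

**Theorem 2.** *Let $0\le K\le1$ vanish outside $B(0,1)$, and suppose Conditions 2–4 hold at $x$. Condition on any sequence of designs, bandwidths and sets $S\subset S_0$ for which $\Lambda<\infty$, $h\to0$, $Nh^{2s}=O(1)$ and $\rho\to0$. Then*
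$$m_S(x)-m(x)-\beta_n(x)=\frac1\gamma\sum l_i\psi(\varepsilon_i)+O_P(\vartheta_n\Lambda^{1/2}), \tag{3.4}$$
*where $\vartheta_n=\omega(h+2\rho^{1/8})+\rho^{1/(16d+32)}\to0$. If also $\vartheta_n^2\Lambda/\sum l_i^2\to0$, in particular if $\Lambda=O(\sum l_i^2)$, then $\Gamma_n(x)\to0$.*

If $K$ is bounded away from zero on $\{K>0\}$, the conditions on $\rho$ and $\Lambda/\sum l_i^2$ reduce to
$$\max l_i^2\Big/\sum l_i^2\to0. \tag{3.5}$$
This cannot be weakened for the class of losses considered: for least squares with identically distributed nonnormal errors it is necessary (Huber, 1973; see Section 7.3). It allows some observations to have leverage one, and it allows the other coefficients of $\hat P$ to be unidentified or nonnormal.

To recover the classical case, take $q=p=1$, $s=2$, a twice continuously differentiable $m$, and a design density $f$ that is continuous and positive at $x$. Let $nh\to\infty$ and $nh^5=O(1)$. The rescaled local Gram matrix has a positive definite limit, so $\rho(S_0)=O_P(1/N)$ and $\hat m=\tilde m$ with probability tending to one. If $K$ is proportional to a density $K_1$ with mean zero, the familiar least squares calculations give
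$$\beta_n=\tfrac12h^2m''(x)\int v^2K_1+o_P(h^2),\qquad nh\sum l_i^2\to\int K_1^2\big/f(x)\quad\text{in probability}.$$
Theorem 2 then yields the conclusion of Fan, Hu and Truong (1991). Their statement omits $nh^5=O(1)$, but some such restriction is needed in order to discard the $o_P(h^2)$ term.

No pruning is needed for the rate of convergence.

**Theorem 3.** *Let $\mu$ and $G$ be as in Theorem 1, and suppose Conditions 1 and 2 hold. Let $h=h_n$ be nonrandom and free of $x$, with $h\to0$ and $nh^q\to\infty$. Then*
$$\lim_{M\to\infty}\limsup_n\int_GP\Big(|\tilde m(x)-m(x)|>M(N^{-1/2}+h^s)\Big)\mu(dx)=0 .$$
*The same holds with $nh^q$ in place of $N$.*

## 4 Applications

### 4.1 Nonparametric Regression

For $\ell(y)=y^2$ we have $\omega\equiv0$ and $\tau^2(x)=\operatorname{var}(Y\mid X=x)$. Condition 3 holds if $\varepsilon^2$ is locally uniformly integrable and the conditional variance is continuous and positive at $x$. Already in this case Theorem 1 is false without pruning.

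**Theorem 4.** *Let $q=p=1$, $\ell(y)=y^2$, $m\equiv0$ and $h_n=n^{-1/3}$. Let $K$ satisfy Condition 1 and be continuous at $0$ with $K(0)=1$. Let $\varepsilon$ be independent of $X$ and nonnormal, with mean zero and finite positive variance.*

*There are a nonatomic compactly supported $\mu$, a set $G_0$ with $\mu(G_0)>0$, a subsequence $n_k$ and $c>0$ with the following property. For each $x\in G_0$ and all large $k$, with probability at least $c$, the conditional law of $\tilde m(x)$ at sample size $n_k$ is at Kolmogorov distance at least $c$ from every normal law.*

With $s=2$, this example meets the hypotheses of both parts of Theorem 1.

### 4.2 Percentile Regression

For the $\alpha$th conditional quantile, $\psi(y)=\alpha-1\{y<0\}$. Suppose the conditional laws of $\varepsilon$ are locally tight, and the conditional density $g(y|u)$ is positive and jointly continuous at $(m(x),x)$. Together with Condition 4 this gives Condition 3, with
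$$\tau^2(x)=\alpha(1-\alpha)/g(m(x)|x)^2 .$$
The loss need not be smoothed, and no moment of $Y$ is required.

### 4.3 Robust Smoothers

For Huber's function $\psi(y)=\max\{-k,\min(y,k)\}$, suppose the conditional law of $\varepsilon$ is weakly continuous at $x$. Suppose that at $x$ it is nondegenerate, has no mass at $\pm k$, and gives positive probability $\gamma$ to $(-k,k)$. Then Condition 3 holds with this $\gamma$. Symmetry is not needed.

## 5 Discussions

Local M-smoothers were studied by Tsybakov (1986). Fan, Hu and Truong (1994) extended the 1991 theorem to nonsmooth convex losses and boundary points. Bahadur representations and moment expansions were obtained by Chaudhuri (1991), Guerre and Sabbah (2012) and Mammen, Van Keilegom and Yu (2019). Young, Shah and Samworth (2026) adapt local polynomial fits to the error law. These works retain a positive design density.

For mean regression, Gaïffas (2005) allows a density that vanishes or explodes regularly, and Bickel and Li (2007) allow a smooth manifold. For arbitrary $\mu$, Stone (1977) and Kohler (2002) proved consistency of trimmed or constrained local fits. Distribution-free rates for truncated least squares are given by Györfi et al. (2002). To our knowledge, Theorem 1 is the first limit distribution for a local fit of positive degree that holds for every $\mu$.

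For fixed designs, the normality theorems of Pollard (1991) and Bai, Rao and Wu (1992) assume that the largest leverage tends to zero. Theorem 2 extends Huber's (1973) criterion (3.5) for a single contrast from least squares to convex losses. For linear smoothers, Noack and Rothe (2024) control the ratio in (3.5) through the bandwidth.

Several tools are borrowed. The convexity argument follows Pollard (1991). Bases of maximal volume go back to Auerbach. Exchangeability was used to bound leverages by Forster and Warmuth (2002). Iterative deletion controlled by a potential function appears in the outlier removal lemmas of Blum et al. (1998) and Dunagan and Vempala (2004). Our deletion rule and potential concern a single fitted value.

Theorem 1 concerns $\mu$-typical points, not every point, and it excludes bandwidths for which the bias dominates. We do not know the best power of the logarithm in part (b).

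## 6 Bandwidth Selection

With $s$ given, one can balance $h^{2s}$ against $1/N(h)$, as in Gaïffas (2005). Fix $\theta_n\in[1/\log n,1]$. Let $\hat h$ be the largest number $2^{-j}$, $j\ge0$, for which $N(h)h^{2s}\le\theta_n$.

Using this bandwidth, put $R_i=Y_i-\hat m(x)$ and $a=1/\log n$. With sums over $X_i\in B(x,\hat h)$, define
$$\hat\sigma^2=\frac1N\sum\psi(R_i)^2,\qquad\hat\gamma=\frac1{2aN}\sum\{\psi(R_i+a)-\psi(R_i-a)\}.$$

**Theorem 5.** *Under the assumptions of Theorem 1(b), for $\mu$-almost every $x\in G$, the following hold for almost every design sequence.*

*(i) The bandwidth $\hat h$ satisfies (3.2), so $\Gamma_n(x)\to0$.*

*(ii) If $\theta_n=1$ and $\liminf_{h\to0}h^{-\kappa}\mu(B(x,h))>0$ for some $\kappa\ge0$, then $\hat m(x)-m(x)=O_P(n^{-s/(2s+\kappa)}\log n)$. One may always take $\kappa=q$.*

*(iii) If $\theta_n\to0$, the conditional probability that $\hat m(x)\pm z(\hat\sigma/\hat\gamma)(\sum l_i^2)^{1/2}$ covers $m(x)$ tends to $2\Phi(z)-1$ for each $z>0$.*

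## 7 Proofs

The proofs use five lemmas. The first three concern the design, and their constants depend only on $p$, $q$ and $K$. The constants in the last two may also depend on Conditions 2–4, but not on the design.

We use one elementary fact twice. *A compact set in a finite dimensional space contains a basis of its span in which every element of the set has coordinates in $[-1,1]$.* To see this, choose a basis of maximal absolute determinant and apply Cramer's rule.

For $x$ in the support of $\mu$, define a population depth and a sample depth by
$$\Delta(x,h)=\inf_{P\in\mathcal P}\frac{\mu\{y\in B(x,r_0h/2):|P(y)|\ge|P(x)|/d\}}{\mu(B(x,h))},$$
$$D=D(x,h)=\min_{P\in\mathcal P}\#\{i:w_i\ge c_0,\ |P(X_i)|\ge|P(x)|/d\}.$$
The numerator of $\Delta$ and its infimum over $P$ are upper semicontinuous in $x$, so $\Delta$ is Borel.

**Lemma 1.** *For all $\mu$ and all $h,\delta>0$, $\ \mu\{x:\Delta(x,h)<\delta\}\le C\delta$.*

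**Proof.** Partition $\mathbb R^q$ into congruent cubes $Q$ of diameter $r_0h/2$. Let $Q^+$ be the set of points within distance $h$ of $Q$. These sets have bounded overlap, so $\sum_Q\mu(Q^+)\le C$.

Fix $Q$, let $A=\{x\in Q:\Delta(x,h)<\delta\}$, and suppose $\mu(A)>0$. Draw $U_1,\dots,U_{2d}$ independently from $\mu(\cdot\mid A)$. Call $j$ *covered* if
$$|P(U_j)|\le d\max_{k\ne j}|P(U_k)|\quad\text{for all }P\in\mathcal P .$$
Apply the fact above to the evaluation functionals at the $U_j$. Every index outside the resulting basis is covered, so at least $d$ indices are covered. By exchangeability, $1$ is covered with probability at least $1/2$.

For each $x\in A$ there is a $P$ with $\mu\{y\in Q:|P(y)|\ge|P(x)|/d\}<\delta\mu(Q^+)$. Given $U_1=x$, the probability that $1$ is covered is therefore at most $2d\delta\mu(Q^+)/\mu(A)$. Hence $\mu(A)\le4d\delta\mu(Q^+)$. Sum over $Q$. □

**Lemma 2.** *Given $N(h)\ge1$, with conditional probability at least $1-C\exp(-c\sqrt{N(h)})$,*
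$$D(x,h')\ge N(h)\{\Delta(x,h)-N(h)^{-1/4}\}\quad\text{for all }h'\in[h/2,h]. \tag{7.1}$$
*Moreover, for $\mu$-almost every $x$ there is $j_0$ such that, almost surely, for any $c_1,C_1>0$ and all large $n$,*
$$D(x,h')\ge\frac{N(2^{-j})}{2j^2} \tag{7.2}$$
*whenever $j_0\le j\le C_1\log n$, $N(2^{-j})\ge n^{c_1}$ and $2^{-j-1}\le h'\le2^{-j}$.*

**Proof.** Given which observations fall in $B(x,h)$, they form a sample from $\mu(\cdot\mid B(x,h))$. The sets in the definition of $\Delta$ form a Vapnik–Chervonenkis class whose dimension $v$ is bounded in terms of $d$. The probability that some empirical frequency deviates from its mean by more than $t$ is at most $8(N+1)^ve^{-Nt^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). Take $t=N^{-1/4}$. Points of $B(x,r_0h/2)$ have weight at least $c_0$ at bandwidth $h'$, which proves (7.1).

By Lemma 1 and the Borel–Cantelli lemma, for $\mu$-almost every $x$ we have $\Delta(x,2^{-j})\ge j^{-2}$ for all large $j$. For given $c_1,C_1$, the probability that (7.1) fails at some admissible $2^{-j}$ is at most $C(\log n)\exp(-cn^{c_1/2})$. This is summable in $n$. Taking $c_1,C_1$ rational gives (7.2). □

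**Lemma 3.** *If $N\ge N_0$ and $D\ge N^{3/4}$, pruning ends with $\Lambda\le C/D$ and $\rho\le N^{-1/2}$.*

**Proof.** Suppose $i$ is deleted from $S$. The polynomial $P_*$ of (2.2) has $P_*(x)=\Lambda(S)$, and
$$\sum_{j\in S\setminus\{i\}}w_jP_*(X_j)^2=\Lambda(S)-w_i\pi_i^2\le\Lambda(S)(1-w_iN^{-1/2}).$$
Hence $\Lambda(S\setminus\{i\})\ge\Lambda(S)\exp(w_iN^{-1/2})$.

At any stage, let $k$ be the number of deleted points of weight at least $c_0$. If $k\le D/2$, the definition of $D$ and (2.3) give
$$N^{-1}\exp(c_0kN^{-1/2})\le\Lambda\le\frac{2d^2}{c_0D}. \tag{7.3}$$
It follows that $k\le c_0^{-1}N^{1/2}\log\{2d^2N/(c_0D)\}\le D/2-1$, provided $N_0$ is large. The next deletion therefore leaves $k\le D/2$. By induction (7.3) holds at every stage, and the procedure can stop only when $\rho\le N^{-1/2}$. □

In the next two lemmas the design and $S$ are fixed, $h$ is small, and sums run over $S$. Put
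$$f_i(a)=\ell(\varepsilon_i-a)-\ell(\varepsilon_i),\qquad H(a)=\min(a^2,|a|),$$
$$F(t)=\sum w_if_i(t_i),\qquad \mathcal E(t)=\sum w_iH(t_i).$$
Let $V\subset\mathbb R^S$ be spanned by the vectors $(P(X_i))$, $P\in\mathcal P$, and by $(m(X_i))$. Then $\dim V\le d+1$. The vector $\hat t_i=\hat P(X_i)-m(X_i)$ belongs to $V$. It minimizes $F$ among vectors of the form $(P(X_i)-m(X_i))$.

For $R\ge1$, the set $V_R=\{t\in V:\mathcal E(t)\le R\}$ is compact. Choose a basis $t^1,\dots,t^k\in V_R$ as in the fact above, and put $e_i=\sum_j|t_i^j|$. Since $H(ka)\le k^2H(a)$,
$$|t_i|\le e_i\quad(t\in V_R),\qquad\sum w_iH(e_i)\le(d+1)^3R. \tag{7.4}$$
The $e_i$ are nonrandom. By Condition 2,
$$|v-\psi(y)|\le C(1+|a|)\quad\text{for all }y,\ a\text{ and }v\in\partial\ell(y-a). \tag{7.5}$$

**Lemma 4.** *Under Conditions 2–4, $\mathcal E(\hat t)=O_P(1+Nh^{2s})$, uniformly over designs, weights $0<w_i\le1$ and sets $S$.*

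**Proof.** We have $Ef_i(a)=-\int_0^aE\psi(\varepsilon_i-b)\,db$. Condition 3 and the monotonicity of $\psi$ give $Ef_i(a)\ge cH(a)$ for all $a$. They also show that $\psi$ takes both signs, so $\ell(y)\ge c|y|-C$. In particular (2.1) has a minimizer.

Fix $L,M\ge1$ and let $J=\{i:e_i>M\}$. We bound $F$ from below on $V_R$, treating $J$ and its complement separately.

*Indices in $J$.* If $|\varepsilon_i|\le L$, then $f_i(a)\ge c|a|-C_L$. Convexity always gives $f_i(a)\ge-|a\psi(\varepsilon_i)|$. Thus for $|a|\le e_i$,
$$f_i(a)\ge cH(a)-C_L-e_i\{c+|\psi(\varepsilon_i)|\}1\{|\varepsilon_i|>L\}.$$
By (7.4), $\sum_Jw_ie_i\le CR$ and $\sum_Jw_i\le CR/M$. Hence, on $V_R$,
$$\sum_Jw_if_i(t_i)\ge c\sum_Jw_iH(t_i)-Z_1,\qquad EZ_1\le CR\{C_L/M+\zeta(L)\}.$$
Here $Z_1\ge0$ does not depend on $t$, and $\zeta(L)$ is the supremum over $u$ near $x$ of $E_u\{c+|\psi(\varepsilon)|\}1\{|\varepsilon|>L\}$. By Condition 3, $\zeta(L)\to0$ as $L\to\infty$.

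*Indices outside $J$.* Here $\sum_{J^c}w_ie_i^2\le CMR$. For independent centered variables $\xi_i$ with bounded variances, expansion in the basis $t^j$ gives
$$E\sup_{V_R}\Big|\sum_{J^c}w_it_i\xi_i\Big|\le\sum_jE\Big|\sum_{J^c}w_it_i^j\xi_i\Big|\le C(MR)^{1/2}. \tag{7.6}$$
Write $f_i(a)=-a\psi(\varepsilon_i)+g_i(a)$. Then $g_i\ge0$ and $g_i(0)=0$. By (7.5), $g_i$ is $CM$-Lipschitz on $[-M,M]$.

Apply (7.6) to the linear part. For $g_i$, use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The latter says that applying 1-Lipschitz maps vanishing at zero to the coordinates at most doubles the expected supremum of the absolute value of a Rademacher sum. Together with (7.6), this gives
$$E\sup_{V_R}\Big|\sum_{J^c}w_i\{f_i(t_i)-Ef_i(t_i)\}\Big|\le CM^{3/2}R^{1/2}.$$

Combining the two parts, $F(t)\ge c\,\mathcal E(t)-Z$ on $V_R$, where $Z\ge0$ and
$$EZ/R\le C\{\zeta(L)+C_L/M+M^{3/2}R^{-1/2}\}.$$
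Choose $L$, then $M$, and then $R$ large. With probability as close to one as desired, $F\ge cR/2$ on $\{t\in V:\mathcal E(t)=R\}$. Since $F$ is convex and $F(0)=0$, the same bound then holds on $V\setminus V_R$.

Finally, put $b_i=T(X_i)-m(X_i)$, so that $|b_i|\le Ch^s$ and $F(\hat t)\le F(b)$. Condition 3 gives $Eg_i(b_i)\le Cb_i^2$. Therefore
$$E|F(b)|\le C\Big(\sum w_ib_i^2\Big)^{1/2}+C\sum w_ib_i^2\le C(1+Nh^{2s}).$$
Take $R$ to be a large multiple of $1+Nh^{2s}$. Then $F(b)<cR/2$ with high probability, which forces $\hat t\in V_R$. □

**Lemma 5.** *Under the assumptions of Theorem 2, let $\phi_i=\pi_i/\Lambda^{1/2}$. For any choice of $\hat\psi_i\in\partial\ell(\varepsilon_i-\hat t_i)$,*
$$\sum w_i\phi_i\{\hat\psi_i-\psi(\varepsilon_i)+\gamma\hat t_i\}=O_P(\vartheta_n). \tag{7.7}$$

**Proof.** By Lemma 4 it is enough to work on the event $\hat t\in V_R$, with $R\ge1$ fixed. Constants may now depend on $R$. We have $\sum w_i\phi_i^2=1$ and $|\phi_i|\le\rho^{1/2}$. Also $\phi\in V_R$, so $|\phi_i|\le e_i$, and indices with $e_i=0$ contribute nothing. Put $\delta=\rho^{1/8}$.

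If $e_i>\delta$, the expression in braces in (7.7) is at most $C(1+e_i)\le CH(e_i)/\delta^2$ in absolute value, by (7.5). By (7.4), these indices contribute at most $C\rho^{1/2}/\delta^2=C\rho^{1/4}$.

Let $I=\{i:0<e_i\le\delta\}$. By (7.4) and the Cauchy–Schwarz inequality,
$$\sum_Iw_i|\phi_i|e_i\le C. \tag{7.8}$$
For a nonrandom vector $a$ with $|a_i|\le2e_i$, put
$$W(a)=\sum_Iw_i\phi_i\{\psi(\varepsilon_i-a_i)-\psi(\varepsilon_i)+\gamma a_i\}.$$
Condition 3 and (7.8) give $|EW(a)|\le C\omega(h+2\delta)$. The increment $\psi(\varepsilon_i-a_i)-\psi(\varepsilon_i)$ is bounded, has constant sign, and has mean $O(\delta)$. Its second moment is therefore $O(\delta)$, and $\operatorname{var}W(a)\le C\delta$.

Let $0<\eta<1$. Round the coordinates of $\hat t$ in the basis $t^j$ toward zero, to multiples of $\eta$. This gives one of at most $(3/\eta)^{d+1}$ nonrandom vectors $t'$, with $|t_i'|\le e_i$ and $|\hat t_i-t_i'|<\eta e_i$ for $i\in I$. Set $a_i^\pm=t_i'\pm\eta e_i\operatorname{sgn}\phi_i$. Monotonicity gives
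$$\phi_i\psi(\varepsilon_i-a_i^+)\le\phi_i\hat\psi_i\le\phi_i\psi(\varepsilon_i-a_i^-).$$
By (7.8), the contribution of $I$ to (7.7) lies between $W(a^+)-C\eta$ and $W(a^-)+C\eta$.

Bound the maximum of $|W-EW|$ over the possible vectors $a^\pm$ by the sum. The contribution of $I$ is then
$$O_P\big(\omega(h+2\delta)+\eta+\eta^{-d-1}\delta^{1/2}\big).$$
The choice $\eta=\delta^{1/(2d+4)}$ proves the lemma. □

### 7.1 Proof of Theorems 1 and 2

We begin with Theorem 2. The vector $\phi$ consists of the values of a polynomial. Optimality of $\hat P$ in this direction gives subgradients $\hat\psi_i\in\partial\ell(\varepsilon_i-\hat t_i)$ with $\sum w_i\phi_i\hat\psi_i=0$. By (2.2),
$$\Lambda^{1/2}\sum w_i\phi_i\hat t_i=m_S(x)-m(x)-\beta_n(x).$$
Lemma 5 now gives (3.4).

Under the additional assumption, the remainder in (3.4) is $o_P((\sum l_i^2)^{1/2})$. For large $n$ we also have
$$\max l_i^2\Big/\sum l_i^2\le\rho\Lambda\Big/\sum l_i^2\le\vartheta_n^2\Lambda\Big/\sum l_i^2\to0 .$$
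The variables $\psi(\varepsilon_i)$ are centered, their squares are uniformly integrable, and their variances tend uniformly to $\sigma^2(x)$. Lindeberg's theorem and Pólya's theorem give $\Gamma_n(x)\to0$.

For Theorem 1(a), fix $\delta>0$ and a point $x\in G$ at which the bandwidth conditions hold. These conditions imply $h_n\to0$ and $N/\nu_n(x)\to1$ in probability. Consider those $n$ for which $\Delta(x,h_n)\ge\delta$. By (7.1), $D\ge\delta N/2$ with probability tending to one. Lemma 3 and (2.3) then give
$$\rho\le N^{-1/2},\qquad N\sum l_i^2\le N\Lambda\le C/\delta,\qquad\Lambda\Big/\sum l_i^2\le C/\delta .$$
Theorem 2 holds along every sequence of designs with these properties, $N\to\infty$ and $Nh^{2s}$ bounded. Hence
$$1\{\Delta(x,h_n)\ge\delta\}\,E\Gamma_n(x)\to0 .$$
By dominated convergence and Lemma 1, $\limsup_n\int_GE\Gamma_n\,d\mu\le C\delta$. In the same way,
$$\limsup_n\int_GP\Big(N\sum l_i^2>C/\delta\Big)d\mu\le C\delta .$$
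Let $\delta\to0$.

For Theorem 1(b), note that (3.2) makes $h$ polynomially small in $n$. Choose $j$ with $2^{-j-1}<h\le2^{-j}$. By (7.2), $D\ge cN/\log^2n\ge N^{3/4}$ for large $n$. Lemma 3 gives $\rho\le N^{-1/2}$ and $N\Lambda=O(\log^2n)$.

If $K$ is bounded away from zero on $\{K>0\}$, then $\Lambda=\sum l_i^2/w_i=O(\sum l_i^2)$. Under the alternative assumption, $\vartheta_n$ is polynomially small and $\Lambda/\sum l_i^2\le N\Lambda=O(\log^2n)$. Theorem 2 applies in either case. □

### 7.2 Proof of Theorem 3

Take $S=S_0$ and $P=\hat P-T$. Then $P(X_i)=\hat t_i-b_i$. If $D\ge1$, then $\Lambda<\infty$ and $P(x)=\tilde m(x)-m(x)$. Since $H(a-b)\le4H(a)+4H(b)$, Lemma 4 gives
$$c_0D\,H(P(x)/d)\le\sum w_iH(P(X_i))=O_P(1+Nh^{2s}).$$

By (3.3), for almost every $x$ we have $N\ge c(x)nh^q\to\infty$ with probability tending to one. Along those $n$ with $\Delta(x,h_n)\ge\delta$, (7.1) gives $D\ge\delta N/2$ with probability tending to one. Along these $n$, therefore, $P(x)=O_P(N^{-1/2}+h^s)$, and the same holds with $nh^q$ in place of $N$.

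Integrate over $x$, using Fatou's lemma as $n\to\infty$ and dominated convergence as $M\to\infty$. By Lemma 1 the remaining points contribute at most $C\delta$. Let $\delta\to0$. □

### 7.3 Proof of Theorem 4

First, if $\max l_i^2/\sum l_i^2\ge c$, the law of $\sum l_i\varepsilon_i$ stays a positive Kolmogorov distance, depending only on $c$ and the error law, from all normal laws. Suppose not, and normalize so that $\sum l_i^2=1$. A subsequence then converges in law to a normal variable of the form $\lambda\varepsilon+Z$, with $\lambda\ne0$ and $Z$ independent of $\varepsilon$. Cramér's decomposition theorem makes $\varepsilon$ normal, a contradiction.

To construct $\mu$, put
$$M_k=2^{-k}n_k,\qquad a_k=h_{n_k}/k,\qquad a_k'=a_kM_k^{-1/2}.$$
Choose $n_k$ recursively so that $M_k\ge16^k$ and $h_{n_{k+1}}\le a_k'/(10k)$. Let $\mu$ be the law of
$$X=\sum_{k\ge1}(a_k\eta_k+a_k'\xi_k),$$
where all digits are independent, $\eta_k$ is Bernoulli with mean $1/M_k$, and $\xi_k$ is a fair sign.

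The four possible values of the $k$th term are at least $2a_k'$ apart. The later terms total at most $a_k'/(5k)$ in absolute value. Thus $X$ determines its digits, and $\mu$ is nonatomic. For large $k$, the window $B(x,h_{n_k})$ contains exactly those points of the support that share the first $k-1$ terms of $x$. These points lie within $2h_{n_k}/k$ of $x$, so their weights tend uniformly to one.

Let $G_0$ be the set where all $\eta_k$ vanish, and put $g=\mu(G_0)=\prod(1-1/M_k)>0$. For $x\in G_0$ and $n=n_k$, we have $N/M_k\to2g$ in probability. The number of observations in the window with $\eta_k=1$ is asymptotically Poisson with mean $2g$. Consider the event that there is exactly one. Its probability tends to $2ge^{-2g}$.

Subtract the common first $k-1$ terms and divide by $a_k'$. The point $x$ becomes $y_0=\pm1+o(1)$. The exceptional observation becomes $y_*=M_k^{1/2}+O(1)$. The other observations become independent fair signs, up to a uniform $o(1)$. The weighted mean $\bar y$ is therefore $o_P(1)$, and
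$$\Sigma=\sum w_i(y_i-\bar y)^2=(2g+1)M_k(1+o_P(1)).$$
For the local linear fit,
$$l_i=w_i\Big\{\frac1{\sum w_j}+\frac{(y_0-\bar y)(y_i-\bar y)}{\Sigma}\Big\},\qquad\Lambda=\frac1{\sum w_j}+\frac{(y_0-\bar y)^2}{\Sigma}.$$
Both $l_*^2$ and $\Lambda$ have exact order $1/M_k$. Hence $\max l_i^2/\sum l_i^2\ge c$ with probability bounded away from zero. Since $\tilde m(x)=\sum l_i\varepsilon_i$, the first paragraph completes the proof. □

### 7.4 Proof of Theorem 5

Since $N\le n$, we have $\hat h\ge\frac12(\theta_n/n)^{1/(2s)}$. Let $\kappa$ be as in (ii); by (3.3), $\kappa=q$ is available.

Take a dyadic $h$ within a factor two of a large multiple of $n^{-1/(2s+\kappa)}$. Chernoff's inequality and the Borel–Cantelli lemma give $N(h)h^{2s}>1$ eventually. As $N(h)h^{2s}$ is nondecreasing in $h$, it follows that $\hat h=O(n^{-1/(2s+\kappa)})$.

By maximality, $N(2\hat h)>\theta_n(2\hat h)^{-2s}\ge n^c$. Apply (7.2) with $2^{-j}=2\hat h$ to obtain
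$$N(\hat h)\ge D(x,\hat h)\ge c\,\theta_n\hat h^{-2s}/\log^2n .$$
This proves (i).

By (i) and (3.1), $\hat m(x)-m(x)=O_P(\Lambda^{1/2})$. When $\theta_n=1$, Lemma 3 gives $\Lambda=O(\hat h^{2s}\log^2n)$. This proves (ii).

For (iii), (3.1) shows that the bias is negligible. It remains to show that $\hat\sigma$ and $\hat\gamma$ are consistent. Both $\hat h$ and $\hat m(x)-m(x)$ are polynomially small. With $r=1/\log^2n$, we therefore have $\max|R_i-\varepsilon_i|\le r$ with conditional probability tending to one. On this event $\hat\gamma$ lies between the two quantities
$$\frac1{2aN}\sum\{\psi(\varepsilon_i+a\pm r)-\psi(\varepsilon_i-a\mp r)\}.$$
Their means tend to $\gamma$, and their variances are $O(1/(Na))$. On the same event,
$$\frac1N\sum\{\psi(R_i)-\psi(\varepsilon_i)\}^2\le\frac CN\sum\{\psi(\varepsilon_i+r)-\psi(\varepsilon_i-r)\}=O_P(r).$$
Uniform integrability gives $N^{-1}\sum\psi(\varepsilon_i)^2\to\sigma^2(x)$ in probability. Hence $\hat\sigma/\hat\gamma\to\tau(x)$ in probability, and Slutsky's lemma proves (iii). □

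## References

[1] Bai, Z. D., Rao, C. R. and Wu, Y. (1992). M-estimation of multivariate linear regression parameters under a convex discrepancy function. *Statist. Sinica* **2** 237–254.

[2] Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.* **54** 177–186.

[3] Blum, A., Frieze, A., Kannan, R. and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* **22** 35–52.

[4] Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* **19** 760–777.

[5] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.

[6] Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* **68** 335–373.

[7] Fan, J., Hu, T.-C. and Truong, Y. K. (1991). Design adaptive nonparametric function estimation: a unified approach. Manuscript, University of North Carolina.

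[8] Fan, J., Hu, T.-C. and Truong, Y. K. (1994). Robust non-parametric function estimation. *Scand. J. Statist.* **21** 433–446.

[9] Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

[10] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

[11] Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* **28** 87–129.

[12] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

[13] Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

[14] Kohler, M. (2002). Universal consistency of local polynomial kernel regression estimates. *Ann. Inst. Statist. Math.* **54** 879–899.

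[15] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

[16] Mammen, E., Van Keilegom, I. and Yu, K. (2019). Expansion for moments of regression quantiles with applications to nonparametric testing. *Bernoulli* **25** 793–827.

[17] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

[18] Noack, C. and Rothe, C. (2024). Bias-aware inference in fuzzy regression discontinuity designs. *Econometrica* **92** 687–711.

[19] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

[20] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

[21] Tsybakov, A. B. (1986). Robust reconstruction of functions by the local-approximation method. *Problems Inform. Transmission* **22** 133–146.

[22] Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
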